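# ENTIRE PSEUDO-CONVEX FUNCTIONS OF FULL RANK IN NONLINEAR PROGRAMMING IN COMPLEX SPACE

Claude

*Autonomous unpublished manuscript*

This paper concerns the constraints of the problem

(P) *Minimize* $\operatorname{Re} f(z,\bar z)$ *subject to* $z\in X$, $g(z)\in S$,

where $X\subseteq\mathbf C^n$ is open and convex, $S\subseteq \mathbf C^m$ is a closed convex cone, and $g:X\to\mathbf C^m$ is holomorphic.

Duca [5] works with both convexity and pseudo-convexity with respect to a cone. Two of his seven complex constraint qualifications (CCQ) rest on pseudo-convexity with respect to the half-spaces which define $S$. It is well known that a holomorphic function with convex real part is affine (see, for instance, [6]). Hence so is a holomorphic function which is convex with respect to a cone containing no complex line. We ask: *which entire functions are pseudo-convex with respect to a cone?* They need not be affine, as is shown by

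$$g(z)=(z_1,\ z_2+\tfrac12z_1^2),\qquad S=\{w: |\operatorname{Im}w_1|\le \operatorname{Re}w_1,\ \operatorname{Re}w_2\ge0\}.$$

We answer the question when $S$ spans $\mathbf C^m$ and contains no complex line, and $g'$ is surjective at one point at least. The functions are then polynomials, given by the logarithms of commutative nilpotent algebras. Such algebras are known to describe equivariant compactifications of $\mathbf C^m$ by projective space [7] and regular abelian groups of affine maps [3]. To our knowledge, they have not been connected with generalized convexity.

There are four sections. Section 1 contains the notation and four lemmas. In Section 2 we characterize pseudo-convexity, under the assumptions above, by a differential equation. In Section 3 we classify the entire functions, and show that every commutative nilpotent algebra occurs and that the assumptions cannot be omitted. In Section 4 we determine for which of these cones only affine functions occur.

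## 1. Notation and Auxiliary Results

We write $\langle z,w\rangle=w^Hz$. The words *linear*, *bilinear*, *affine* and *span* refer to the field $\mathbf C$. A complex line is a subspace of dimension one. For a holomorphic function $g$, the derivative $g'(z)$ is a linear map and $g''(z)$ is a symmetric bilinear map.

For $u\in\mathbf C^m$ let $H_u=\{a:\operatorname{Re}\langle a,u\rangle\ge0\}$. A finite intersection of such sets is a polyhedral cone. The polar of a closed convex cone $S$ is $S^*=\{u: S\subseteq H_u\}$. We have $(S^*)^*=S$, and the polar of $\bigcap_{k=1}^pH_{u_k}$ consists of the nonnegative combinations of $u_1,\dots,u_p$ [2]. The cone $S$ is pointed if $S\cap(-S)=\{0\}$.

DEFINITION 1. *A closed convex cone $S\subseteq\mathbf C^m$ is called admissible if it spans $\mathbf C^m$ and contains no complex line.*

Since $\mathbf Cw\subseteq S$ iff $\langle w,u\rangle=0$ for all $u\in S^*$, the cone $S$ is admissible iff both $S$ and $S^*$ span $\mathbf C^m$. Pointed cones with nonempty interior are admissible, and so are $\mathbf R^m_+$ and $\mathbf R^m$. An admissible cone contains all nonnegative combinations of some basis, so a polynomial which vanishes on it vanishes identically.

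DEFINITION 2. *Let $X\subseteq\mathbf C^n$ be nonempty, open and convex. A holomorphic function $g:X\to\mathbf C^m$ is called*

a) *pseudo-convex on $X$ with respect to $S$* [5, Definition 1] *if*

$$z,\ z+h\in X,\quad g'(z)h\in S\ \Longrightarrow\ g(z+h)-g(z)\in S;\tag{1}$$

b) *pseudo-concave on $X$ with respect to $S$ if it is pseudo-convex with respect to $-S$;*

c) *of full rank if $g'(z)$ is surjective for at least one $z\in X$.*

Let $\mathcal B$ be the space of symmetric bilinear maps $\mathbf C^m\times\mathbf C^m\to\mathbf C^m$, with any norm. Put

$$\Gamma=\{(a,u)\in S\times S^*:\operatorname{Re}\langle a,u\rangle=0\},$$

$$Q(S)=\{B\in\mathcal B:\ \operatorname{Re}\langle B(a,a),u\rangle\ge0\ \text{ for all }(a,u)\in\Gamma\}.\tag{2}$$

The closed convex cone $Q(S)$ is the quadratic analogue of the cone of cross-positive matrices [9]. It contains every $B$ such that $B(a,a)\in S$ for all $a\in S$.

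The first lemma is a form of Nagumo's invariance theorem [8].

LEMMA 1. *Let $S$ be a closed convex cone. Let $F:[0,\tau]\times\mathbf C^m\to\mathbf C^m$ be continuous, and Lipschitz in the second variable on bounded sets, uniformly in the first. Suppose that $\operatorname{Re}\langle F(t,a),u\rangle\ge0$ for all $t$ and all $(a,u)\in\Gamma$.*

*If $y'(t)=F(t,y(t))$ on $[0,\tau]$ and $y(0)\in S$, then $y(t)\in S$ for all $t\in[0,\tau]$.*

*Proof.* Let $a(t)$ be the point of $S$ nearest to $y(t)$, and let $u(t)=a(t)-y(t)$. Then $(a(t),u(t))\in\Gamma$. The squared distance $\delta(t)=\|u(t)\|^2$ is differentiable, and for some constant $K$

$$\delta'=-2\operatorname{Re}\langle F(t,y),u\rangle\le2\operatorname{Re}\langle F(t,a)-F(t,y),u\rangle\le K\delta .$$

As $\delta(0)=0$, it follows that $\delta=0$.

LEMMA 2. *Let $S$ be admissible.*

(i) *If $P:\mathbf C^m\to\mathbf C^m$ is a polynomial map and $\langle P(a),u\rangle=0$ for all $(a,u)\in\Gamma$, then $P=0$.*

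(ii) *There are linear coordinates $\beta_1,\dots,\beta_N$ on $\mathcal B$ whose real parts are nonnegative on $Q(S)$.*

*Proof.* (i) Suppose that a component $P_j$ is not zero. Then it does not vanish identically on $S$. Choose a basis $u_1,\dots,u_m$ of $\mathbf C^m$ in $S^*$ and an integer $s>\deg P_j$, and put

$$\varphi(a)=P_j(a)\prod_{k=1}^m(1+\langle a,u_k\rangle)^{-s}.$$

On $S$ we have $|1+\langle a,u_k\rangle|\ge\max\{1,|\langle a,u_k\rangle|\}$. Hence $\varphi$ is holomorphic near $S$ and tends to $0$ at infinity in $S$. Thus $|\varphi|$ has a positive maximum on $S$, and the set $M$ where it is attained is compact. Let $a^0$ be a point of $M$ of largest norm.

Let $\gamma$ be the holomorphic solution of $\gamma'=P(\gamma)$, $\gamma(0)=a^0$, on a small disc about $0$. For real $\theta$, the function $t\mapsto\gamma(te^{i\theta})$ solves $y'=e^{i\theta}P(y)$. By Lemma 1, $\gamma$ takes its values in $S$. By the maximum principle $\varphi\circ\gamma$ is constant, so $\gamma$ takes its values in $M$.

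Therefore $\|\gamma(\zeta)\|\le\|\gamma(0)\|$ on the disc, and Parseval's identity shows that $\gamma$ is constant. Then $P(a^0)=0$, which contradicts $\varphi(a^0)\ne0$.

(ii) By (i), the linear forms $B\mapsto\langle B(a,a),u\rangle$, $(a,u)\in\Gamma$, have no common zero other than $B=0$. Hence a basis of the dual of $\mathcal B$ can be chosen among them.

The next lemma is classical.

LEMMA 3. (i) *Let $Z$ be a proper analytic subset of a domain $X$. A holomorphic function $p$ on $X\setminus Z$ with $\operatorname{Re}p\ge0$ extends holomorphically to $X$.*

(ii) *If $p$ is holomorphic and $\operatorname{Re}p\ge0$ for $\|z\|<R$, then*

$$|p(z)-p(0)|\le\frac{2\|z\|}{R-\|z\|}\operatorname{Re}p(0).\tag{3}$$

*In particular, an entire function with nonnegative real part is constant.*

*Proof.* (i) The function $q=(p-1)/(p+1)$ satisfies $|q|\le1$ and omits the value $1$. It extends to $X$ by Riemann's theorem, and the extension omits $1$ by the maximum principle. Then $(1+q)/(1-q)$ extends $p$.

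(ii) If $\operatorname{Re}p(0)=0$, then $p$ is constant. Otherwise put $q=(p-p(0))/(p+\overline{p(0)})$. The Schwarz lemma gives $|q(z)|\le\|z\|/R$, and $p-p(0)=2q(1-q)^{-1}\operatorname{Re}p(0)$.

By an *algebra* $A$ we mean $\mathbf C^m$ with a commutative and associative bilinear product. No unit is required. The span of the products of $k$ elements is denoted by $A^k$; by polarization, it is also the span of the $k$-th powers.

The algebra is *nilpotent* if $A^k=0$ for some $k$. In this case let $d=d(A)$ be the largest integer with $A^d\neq0$. The spaces $A^k$ decrease strictly until they vanish, so $d\le m$. We define

$$\Lambda_A(x)=-\log(1-x)=x+\frac{x^2}{2}+\dots+\frac{x^d}{d}.\tag{4}$$

This is a polynomial bijection of $\mathbf C^m$ of degree exactly $d$. Its inverse is the polynomial $w\mapsto1-\exp(-w)$.

LEMMA 4. *Let $A$ be an algebra, and let $M_a$ be the operator of multiplication by $a\in A$. The rational function $r_a(\zeta)=(I-\zeta M_a)^{-1}a$ satisfies $r_a'=r_a^2$, $r_a(0)=a$.*

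*If no $r_a$ has a pole in $\mathbf C$, then $A$ is nilpotent.*

*Proof.* Near $0$ we have $r_a(\zeta)=\sum_{k\ge0}\zeta^ka^{k+1}$, which gives the equation. If $r_a$ has no pole, the series converges for all $\zeta$. If $M_av=\lambda v$ with $v\ne0$, then $\sum\zeta^k\lambda^{k+1}v$ also converges for all $\zeta$, so $\lambda=0$. Hence $a^{m+1}=M_a^ma=0$ for every $a$, and $A^{m+1}=0$.

## 2. A Second Order Criterion in Complex Space

For real scalar functions, second order criteria of pseudo-convexity are classical [4]. The following criterion is for vector functions, and it needs no separate condition at critical points.

THEOREM 1. *Let $X\subseteq\mathbf C^n$ be open and convex, let $S$ be admissible, and let $g:X\to\mathbf C^m$ be holomorphic and of full rank.*

*Then $g$ is pseudo-convex on $X$ with respect to $S$ if and only if there is a holomorphic function $B:X\to\mathcal B$, with values in $Q(S)$, such that*

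$$g''(z)(h,\xi)=B(z)\big(g'(z)h,\ g'(z)\xi\big)\quad\text{for all } z\in X,\ h,\xi\in\mathbf C^n.\tag{5}$$

*In this case $\ker g'(z)$ does not depend on $z$, the map $g'(z)$ is surjective for every $z\in X$, and $B$ is unique.*

*Proof.* (i) Suppose that $B$ exists. Let $z,z+h\in X$ and $g'(z)h\in S$. The function $y(t)=g'(z+th)h$ satisfies

$$y'(t)=B(z+th)(y(t),y(t)).\tag{6}$$

By Lemma 1, $y(t)\in S$ for $t\in[0,1]$. Hence $g(z+h)-g(z)=\int_0^1y(t)\,dt\in S$.

(ii) Conversely, let $g$ be pseudo-convex. Let $(a,u)\in\Gamma$ and $g'(z)h=a$. For small $t>0$, (1) gives

$$0\le\operatorname{Re}\langle g(z+th)-g(z),u\rangle=\tfrac12t^2\operatorname{Re}\langle g''(z)(h,h),u\rangle+o(t^2).$$

Thus

$$\operatorname{Re}\langle g''(z)(h,h),u\rangle\ge0\quad\text{whenever }(g'(z)h,u)\in\Gamma.\tag{7}$$

The points where $g'$ is not surjective form a proper analytic subset $Z$ of $X$. Fix $z\in X\setminus Z$, a right inverse $J$ of $g'(z)$, and $\xi\in\ker g'(z)$. For $(a,u)\in\Gamma$, apply (7) to $h=Ja+\zeta\xi$. The polynomial

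$$\langle g''(z)(Ja,Ja),u\rangle+2\zeta\langle g''(z)(Ja,\xi),u\rangle+\zeta^2\langle g''(z)(\xi,\xi),u\rangle$$

has nonnegative real part for all $\zeta\in\mathbf C$, so its last two coefficients vanish.

Now apply Lemma 2 (i) to the linear map $a\mapsto g''(z)(Ja,\xi)$ and to the constant map $a\mapsto g''(z)(\xi,\xi)$. Both are zero. By polarization on the kernel, it follows that $g''(z)(h,\xi)=0$ for all $h\in\mathbf C^n$ and $\xi\in\ker g'(z)$.

Consequently $B(z)(a,b)=g''(z)(Ja,Jb)$ does not depend on $J$ and satisfies (5) on $X\setminus Z$. It belongs to $Q(S)$ by (7). It is holomorphic there, because $J$ can locally be chosen holomorphic in $z$.

By Lemmas 2 (ii) and 3 (i), every coordinate $\beta_j\circ B$ extends holomorphically to $X$. Since $X\setminus Z$ is dense, the extension of $B$ has its values in $Q(S)$ and satisfies (5).

(iii) Let $z,z+h\in X$ and $\xi\in\mathbf C^n$. By (5), the function $x(t)=g'(z+th)\xi$ solves the linear equation

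$$x'(t)=B(z+th)\big(g'(z+th)h,\ x(t)\big).$$

Hence $x(0)=0$ iff $x(1)=0$. The kernel of $g'$ is therefore constant, and the rank is $m$ everywhere. Then (5) determines $B$.

We shall need one consequence of (5). Put $a=g'(z)h$, $b=g'(z)\xi$, $c=g'(z)\eta$, and write $B$ for $B(z)$. Differentiation gives

$$g'''(z)(h,\xi,\eta)=(B'(z)\eta)(a,b)+B(B(a,c),b)+B(a,B(b,c)).$$

The left side is symmetric in $\xi$ and $\eta$, so

$$B(B(b,a),c)-B(b,B(a,c))=(B'(z)\eta)(a,b)-(B'(z)\xi)(a,c).\tag{8}$$

This is the usual flatness condition for an affine connection.

COROLLARY 1. *Let $S$ be an admissible polyhedral cone. Let $g$ be holomorphic, of full rank, and pseudo-convex or pseudo-concave on $X$ with respect to $S$. Then $g$ satisfies the weak CCQ and the Kuhn–Tucker CCQ of* [5, Definition 3] *at every feasible point $z^0$ of* (P).

*Proof.* By Theorem 1, applied to $S$ or $-S$, the map $g'(z^0)$ is surjective. Thus $g'(z^0)^Hv=0$ implies $v=0$, which gives the weak CCQ.

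For any $h$, the implicit function theorem gives a curve with $z(0)=z^0$, $z'(0)=h$ and $g(z(t))=g(z^0)+tg'(z^0)h$. If $g'(z^0)h$ lies in every half-space active at $z^0$, this curve is feasible for small $t\ge0$. This is the Kuhn–Tucker CCQ.

## 3. A Liouville Theorem in Complex Space

THEOREM 2. *Let $S$ be an admissible cone in $\mathbf C^m$ and let $g:\mathbf C^n\to\mathbf C^m$ be entire. The following assertions are equivalent:*

(I) *$g$ is of full rank and pseudo-convex on $\mathbf C^n$ with respect to $S$;*

(II) *there exist $b\in\mathbf C^m$, a surjective linear map $L:\mathbf C^n\to\mathbf C^m$ and a nilpotent algebra $A$ such that*

$$g(z)=b+\Lambda_A(Lz)\quad\text{for all }z\in\mathbf C^n,\tag{9}$$

$$\operatorname{Re}\langle a^2,u\rangle\ge0\quad\text{whenever } a\in S,\ u\in S^*,\ \operatorname{Re}\langle a,u\rangle=0.\tag{10}$$

*Moreover, $b$, $L$ and $A$ are determined by $g$.*

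*Proof.* Assume (I), and let $B$ be given by Theorem 1. Each $\beta_j\circ B$ is entire and has nonnegative real part, so $B$ is constant. By (8), the commutative product $xy=B(x,y)$ is associative. Let $A$ be the resulting algebra. Condition (10) says that $B\in Q(S)$.

Put $L=g'(0)$, which is surjective by Theorem 1. Let $h\in\mathbf C^n$ and $a=Lh$. By (5), the entire function $y(\zeta)=g'(\zeta h)h$ solves $y'=y^2$, $y(0)=a$. Hence $y=r_a$, and $r_a$ has no pole. Since $a$ is arbitrary, $A$ is nilpotent by Lemma 4. Finally,

$$g(h)-g(0)=\int_0^1\sum_{k\ge0}t^ka^{k+1}\,dt=\Lambda_A(Lh).$$

Assume (II). Computing in $A$ with a unit adjoined, we obtain

$$\Lambda_A'(x)a=(1-x)^{-1}a,\qquad\Lambda_A''(x)(a,c)=(1-x)^{-2}ac.$$

Thus (5) holds with $B(z)$ equal to the product of $A$, which lies in $Q(S)$ by (10). As $g'(0)=L$ is surjective, Theorem 1 gives (I).

Uniqueness follows from $b=g(0)$, $L=g'(0)$ and $(Lh)(L\xi)=g''(0)(h,\xi)$.

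COROLLARY 2. a) *An entire function of full rank which is pseudo-convex or pseudo-concave on $\mathbf C^n$ with respect to an admissible cone in $\mathbf C^m$ is a polynomial of degree at most $m$.*

b) *Let $S=\bigcap_{k=1}^pH_{u_k}$ contain no complex line. An entire function $g$ which is pseudo-convex on $\mathbf C^n$ with respect to every $H_{u_k}$ is affine.*

*Proof.* Part a) follows from (9) and $d(A)\le m$. In b), each function $\langle g,u_k\rangle$ is either constant or satisfies the assumptions of a) with $m=1$. It is therefore affine, and the vectors $u_k$ span $\mathbf C^m$.

Concavity with respect to a polyhedral cone passes to its defining half-spaces [5, Lemma 3]. By b), the corresponding statement for pseudo-convexity fails for every non-affine function given by Theorem 2 for such a cone.

EXAMPLE 1. Let $(ab)_k=\sum_{i+j=k}a_ib_j$ for $k=1,\dots,m$, so that $A$ is the algebra $t\mathbf C[t]/(t^{m+1})$. Let $S$ be the product of the closed sectors

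$$|\arg w_k|\le \frac{k\pi}{2m},\qquad k=1,\dots,m.$$

This polyhedral cone is admissible and closed under the product, so (10) holds. Hence $\Lambda_A$ is pseudo-convex, and its degree is $m$. For $m=3$,

$$\Lambda_A(z)=\big(z_1,\ \ z_2+\tfrac12z_1^2,\ \ z_3+z_1z_2+\tfrac13z_1^3\big).$$

Two functions $g,\tilde g:\mathbf C^m\to\mathbf C^m$ are *affinely equivalent* if $\tilde g=\Phi\circ g\circ\Psi$ for some affine bijections $\Phi,\Psi$.

THEOREM 3. (i) *For every nilpotent algebra $A$ there is a pointed polyhedral cone with nonempty interior with respect to which $\Lambda_A$ is pseudo-convex on $\mathbf C^m$.*

(ii) *Consider the entire functions $\mathbf C^m\to\mathbf C^m$ of full rank which are pseudo-convex with respect to some admissible cone. The assignment $A\mapsto\Lambda_A$ induces a bijection from the isomorphism classes of nilpotent algebras of dimension $m$ onto the affine equivalence classes of these functions.*

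*Proof.* (i) Let $d=d(A)$ and choose $x$ with $x^d\ne0$. The elements $x,\dots,x^d$ are linearly independent: a relation whose lowest term is $x^k$, $k<d$, would give $x^d=0$ after multiplication by $x^{d-k}$. Choose a linear form $\ell$ with $\ell(x^k)=1$ for $k=1,\dots,d$.

We choose compact polytopes $K_d,K_{d-1},\dots,K_1$, in this order, such that $K_k$ is a neighbourhood of $x^k$ in $A^k$, $\operatorname{Re}\ell>0$ on $K_k$, and

$$K_iK_j\subseteq K_{i+j}\quad\text{for } i+j\le d.\tag{11}$$

This is possible by continuity of the product. Indeed, once $K_k$ is fixed, there is $\delta_k>0$ such that $yy'\in K_k$ whenever $i+j=k$ and $y\in A^i$, $y'\in A^j$ lie within $\delta_k$ of $x^i$, $x^j$ respectively. It is then enough to take $K_i$ within $\min_{k>i}\delta_k$ of $x^i$.

Let $S$ be the convex cone generated by $K_1\cup\dots\cup K_d$. It is finitely generated, hence polyhedral. It has nonempty interior because it contains $K_1$. It is pointed because $\operatorname{Re}\ell>0$ on $S\setminus\{0\}$. By (11) and $A^{d+1}=0$, it is closed under the product. Thus (10) holds and Theorem 2 applies.

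(ii) By (i) every $\Lambda_A$ is one of the functions considered. By Theorem 2 each of these functions is equivalent to some $\Lambda_A$. Isomorphic algebras evidently give equivalent functions.

Conversely, let $\Lambda_{\tilde A}=\Phi\circ\Lambda_A\circ\Psi$, and let $T$ be the linear part of $\Phi$. Both functions satisfy (5), with the respective products $\tilde B$ and $B$. The chain rule gives $\tilde B(Ta,Tb)=TB(a,b)$ for all $a,b$, so $T$ is an isomorphism.

Nilpotent algebras of dimension $m$ are the maximal ideals of local algebras of dimension $m+1$. By the known classification [1, Theorem 1.4 and Table 1], the number of classes in (ii) is $1,2,4,9,25$ for $m=1,\dots,5$, and is infinite for $m\ge6$.

The next two examples concern the assumptions of Theorem 2.

EXAMPLE 2. *Every closed convex cone which is not admissible has a transcendental entire pseudo-convex function of full rank.* In suitable linear coordinates, either $S\subseteq\{w:w_m=0\}$ or $S$ contains the last complex coordinate axis. Take

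$$g(z)=(z_1,\dots,z_{m-1},e^{z_m}).$$

In the first case, $g'(z)h\in S$ forces $h_m=0$, and then $g(z+h)-g(z)=g'(z)h$. In the second case, these two vectors differ only in the last coordinate. In both cases (1) holds.

EXAMPLE 3. *Full rank cannot be replaced by the weak CCQ, even if the latter is required of $g-b$, for every $b$, at every feasible point.* Put $\nu(w)=\max\{|\operatorname{Re}w|,|\operatorname{Im}w|\}$ for $w\in\mathbf C$, and let

$$g(z_1,z_2)=(z_1,z_2,e^{-z_1}),$$

$$S=\{w\in\mathbf C^3:\ |\operatorname{Im}w_1|\le\operatorname{Re}w_1,\ \ |\operatorname{Im}w_2|\le\operatorname{Re}w_2,\ \ \nu(w_3)\le\operatorname{Re}w_2\}.$$

The cone is polyhedral and pointed. For every $z$ we have $g'(z)(1,s)\in\operatorname{int}S$ when $s>0$ is large. Hence $v\in S^*$ and $g'(z)^Hv=0$ imply $v=0$, which gives the weak CCQ.

Let $g'(z)h\in S$ and $t\ge0$. The vector $g'(z+th)h$ is obtained from $g'(z)h$ by multiplying the last coordinate by $e^{-th_1}$, and

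$$\nu(e^{-th_1}w)\le e^{-t\operatorname{Re}h_1}(1+t|\operatorname{Im}h_1|)\,\nu(w)\le\nu(w).$$

So $g'(z+th)h\in S$. Integration over $[0,1]$ shows that the transcendental function $g$ is pseudo-convex.

## 4. Three Descriptions of the Rigid Cones

DEFINITION 3. 1°. *An admissible cone $S\subseteq\mathbf C^m$ is called rigid if, for every $n$, every entire function of full rank which is pseudo-convex on $\mathbf C^n$ with respect to $S$ is affine.*

2°. *Let $C$ be a convex cone with nonempty interior in a finite-dimensional complex space. Its aperture $\alpha(C)$ is the supremum of the numbers $\theta\ge0$ for which some $c$ satisfies $e^{it}c\in\operatorname{int}C$ for all $t\in[0,\theta]$.*

LEMMA 5. *If $\alpha=\alpha(C)<\pi$, then there is a linear form $\ell\ne0$ such that*

$$\ell(C)\subseteq\{re^{it}:r\ge0,\ 0\le t\le\alpha\}.$$

*Proof.* Since $\operatorname{int}C$ is open, $\alpha>0$ and the supremum is not attained. If $c$ and $e^{i\alpha}c$ both belonged to $\operatorname{int}C$, then so would their positive combinations $e^{it}c$, $0<t<\alpha$. Hence the open convex cones $\operatorname{int}C$ and $e^{-i\alpha}\operatorname{int}C$ are disjoint.

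By separation there is a linear form $\ell\ne0$ with $\operatorname{Im}\ell\ge0$ and $\operatorname{Im}(e^{-i\alpha}\ell)\le0$ on $\operatorname{int}C$, and so on $C$. These two inequalities define the required sector.

LEMMA 6. *Let $S$ be admissible, and let $A$ be a nilpotent algebra satisfying* (10), *with $d=d(A)\ge2$. Then there exist a linear form $\ell\neq0$ and a vector $w\ne0$ such that*

$$\ell(w)=0,\qquad \ell(a)^2w\in S\quad\text{for all }a\in S.\tag{12}$$

*If in addition $\operatorname{int}S\ne\emptyset$, then $d\,\alpha(S)\le\pi$.*

*Proof.* By Theorem 2 and (1) at $z=0$, we have $\Lambda_A(ta)\in S$ for $a\in S$ and $t>0$. Dividing by $t^d$ and letting $t\to\infty$, we obtain $a^d\in S$.

Let $W=A^d$, which is a proper subspace. Let $q:\mathbf C^m\to\mathbf C^m/W$ be the quotient map and let $C=q(S)$. Since $AW=0$, we can write $a^d=P(qa)$, where $P$ is a nonzero homogeneous polynomial of degree $d$ with values in $W$. Thus $P(C)\subseteq S\cap W$.

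We shall take $w\in W$ and $\ell=\ell_0\circ q$, so that $\ell(w)=0$ holds automatically.

(i) Suppose that $\operatorname{int}C=\emptyset$. Then $C$ lies in a real hyperplane through $0$, so some linear form $\ell_0\ne0$ is real on $C$. As $S$ is admissible, there is $a^0\in S$ with $w=(a^0)^d\ne0$. Now $w\in S$ and $\ell(a)^2\ge0$ on $S$, which gives (12).

(ii) Suppose that $\operatorname{int}C\ne\emptyset$, and let $0<\theta<\alpha(C)$. The points $c$ with $e^{it}c\in\operatorname{int}C$ for all $t\in[0,\theta]$ form a nonempty open set. Choose one with $P(c)\ne0$ and put $w_\theta=P(c)/\|P(c)\|$. By homogeneity,

$$e^{is}w_\theta\in S\quad\text{for }0\le s\le d\theta .$$

As $S$ is convex and contains no complex line, $d\theta\le\pi$. Hence $d\,\alpha(C)\le\pi$.

Let $w\in W$ be a limit point of $w_\theta$ as $\theta\to\alpha(C)$. Then $\|w\|=1$, and $e^{is}w\in S$ for $0\le s\le d\,\alpha(C)$. Take $\ell_0$ from Lemma 5. For $a\in S$, the number $\ell(a)^2$ is zero or has argument in $[0,2\alpha(C)]$. Since $d\ge2$, (12) follows.

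Finally, if $\operatorname{int}S\ne\emptyset$, then $q(\operatorname{int}S)\subseteq\operatorname{int}C$. So case (ii) occurs and $\alpha(S)\le\alpha(C)\le\pi/d$.

THEOREM 4. *For an admissible cone $S\subseteq\mathbf C^m$ the following assertions are equivalent:*

(i) *$S$ is rigid;*

(ii) *the system* (12) *has no solution with $\ell\ne0$ and $w\ne0$;*

(iii) *there is a constant $K$ with the following property: if $R>0$, if $g$ is holomorphic and pseudo-convex with respect to $S$ on the ball $\{z\in\mathbf C^m:\|z\|<R\}$, and if $g'(0)=I$, then*

$$\|g''(0)\|\le K/R.\tag{13}$$

*Proof.* That (ii) implies (i) follows from Theorem 2 and Lemma 6.

To see that (iii) implies (ii), let $\ell\ne0$ and $w\ne0$ solve (12). For the product $ab=\ell(a)\ell(b)w$ all triple products vanish, and (10) holds. By Theorem 2, the function $z+\frac12\ell(z)^2w$ is pseudo-convex on every ball. It violates (13) for large $R$.

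It remains to show that (i) implies (iii). We use a rescaling argument in the manner of [10]. If (iii) fails, there are functions $g_j$ as in (iii), on balls of radii $R_j$, with $R_j\|g_j''(0)\|\to\infty$. Replace $g_j(z)$ by $\mu_jg_j(z/\mu_j)$, where $\mu_j=\|g_j''(0)\|$. This preserves pseudo-convexity, so we may assume that

$$g_j'(0)=I,\qquad\|g_j''(0)\|=1,\qquad R_j\to\infty .$$

Let $B_j$ correspond to $g_j$ by Theorem 1. Then $B_j(0)=g_j''(0)$. After passing to a subsequence, $B_j(0)\to B\in Q(S)$, where $\|B\|=1$.

By Lemma 2 (ii) and (3), the functions $B_j$ converge to the constant $B$ uniformly on compact sets. In particular $B_j'(0)\to0$. Passing to the limit in (8) at $z=0$, we find that $B$ is associative. It therefore defines an algebra $A$ with nonzero product, which satisfies (10).

We show that $A$ is nilpotent. Fix $a\ne0$. The function $y_j(\zeta)=g_j'(\zeta a)a$ is holomorphic for $|\zeta|<R_j/\|a\|$, and

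$$y_j'(\zeta)=B_j(\zeta a)(y_j(\zeta),y_j(\zeta)),\qquad y_j(0)=a.$$

Choose a circle $|\zeta|=\rho$ which encloses all finite poles of $r_a$. Consider a path which goes from $0$ to this circle, avoiding the poles, and then once around it. Along this path $r_a$ solves the limit equation $y'=B(y,y)$, $y(0)=a$. By continuous dependence of solutions on the equation, $y_j\to r_a$ uniformly on the path. Cauchy's theorem now gives

$$\int_{|\zeta|=\rho}p(\zeta)r_a(\zeta)\,d\zeta=\lim_{j\to\infty}\int_{|\zeta|=\rho}p(\zeta)y_j(\zeta)\,d\zeta=0$$

for every scalar polynomial $p$. If $r_a$ had a pole, we could choose $p$ so that $pr_a$ has exactly one pole in $\mathbf C$, a simple one, and the integral would not vanish. So $r_a$ has no pole, and $A$ is nilpotent by Lemma 4.

By Theorem 2, $\Lambda_A$ is a non-affine entire pseudo-convex function of full rank. This contradicts (i).

COROLLARY 3. *Let $S$ be an admissible cone in $\mathbf C^m$ with nonempty interior.*

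a) *An entire function of full rank which is pseudo-convex on $\mathbf C^n$ with respect to $S$ has degree at most $\min\{m,\ \pi/\alpha(S)\}$. For every $m$ there is an example in which the degree equals both numbers.*

b) *If $S=\{w:\operatorname{Re}w\in T\}$, where $T\subseteq\mathbf R^m$ is a pointed closed convex cone with nonempty interior, then $S$ is rigid.*

c) *If $S=\bigcap_{k=1}^pH_{u_k}$, $p\ge m$, and any $m$ of the vectors $u_k$ are linearly independent, then $S$ is rigid.*

*Proof.* a) Since $S$ contains no complex line, $\alpha(S)\le\pi$. This settles degree one. For higher degrees use Theorem 2 and Lemma 6. In Example 1 the degree is $m$ and $\alpha(S)=\pi/m$.

b) If $x\in\operatorname{int}T$, then $e^{it}x\in\operatorname{int}S$ for $|t|<\pi/2$. Hence $\alpha(S)=\pi$, and a) applies.

c) Suppose that $\ell=\langle\cdot,v\rangle\ne0$ and $w\ne0$ solve (12). The convex cone $D=\{\zeta\in\mathbf C:\zeta w\in S\}$ is not $\mathbf C$, and it contains the squares of the elements of the sector $\ell(S)$. As $\ell(S)$ has nonempty interior, so has $D$. Moreover, the opening of $\ell(S)$ is at most $\pi/2$. Hence $cv\in S^*$ for all $c$ in a nonempty open set $O\subseteq\mathbf C$.

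For $c\in O$ write $cv=\sum_k\lambda_ku_k$ with $\lambda_k\ge0$. For every $\zeta\in D$,

$$0=\operatorname{Re}\langle\zeta w,cv\rangle=\sum_k\lambda_k\operatorname{Re}\langle\zeta w,u_k\rangle ,$$

and all the terms are nonnegative. Since $D$ has nonempty interior, $\lambda_k=0$ unless $\langle w,u_k\rangle=0$.

The vectors $u_k$ orthogonal to $w$ lie in a hyperplane. So there are fewer than $m$ of them, and they are linearly independent. Thus $v$ has a unique expansion $\sum\mu_ku_k$ in these vectors, and $c\mu_k$ is real for every $c\in O$. This forces $v=0$, a contradiction. By Theorem 4, $S$ is rigid.

In the terminology of [5, Definition 1], part b) says that an entire function of full rank with pseudo-convex real part with respect to such a cone $T$ is affine.
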